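\documentclass[pre, onecolumn, notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Rejection-free Monte-Carlo sampling without velocity redrawing\\ in the thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rejection-free collision dynamics of Peters and de With leaves the canonical ensemble invariant.
We prove that it also relaxes to local equilibrium when the velocities are never redrawn, in a time that does not depend on the number of particles.
For initial states with bounded relative entropy per particle, every thermodynamic limit of the space-time averaged distribution is a mixture of Gibbs states with Maxwellian velocities.
The length of the run may diverge arbitrarily slowly.
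The result covers soft finite-range pair potentials in three dimensions, at all densities and temperatures.
The truncated-shifted Lennard-Jones fluid is included.
\end{abstract}

\maketitle

\section{Introduction}

Classical particle systems can be sampled by molecular dynamics, by Metropolis moves, or by event-driven schemes that replace rejections with collisions \cite{Bernard09,Peters12}.
In the scheme of Peters and de With \cite{Peters12} all particles fly along straight lines, and a pair may collide while its potential energy is rising.
Their theorem states that the canonical distribution is invariant.
They also observed, for a Lennard-Jones fluid, that the correct structure is obtained when the velocities are never redrawn.
Invariance does not explain this, because it says nothing about a run that starts out of equilibrium.

The method is now known as the bouncy particle sampler.
If the velocities are redrawn at a positive rate it is ergodic \cite{Bouchard18}, and under conditions on the potential there are convergence rates \cite{Deligiannidis19,Durmus20,Andrieu21,LuWang22,LuLuo26}.
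Ergodicity of event-chain algorithms for particles is likewise proved with redrawing \cite{Monemvassitis23}; see \cite{Peters26} for a recent overview.
Without redrawing, ergodicity can fail \cite{Bouchard18}.
The related zigzag process is ergodic without redrawing \cite{Bierkens19}, but that result concerns a fixed dimension.
To our knowledge none of these results controls the scheme of \cite{Peters12} without redrawing, uniformly in the size of a fluid.

On a mathematical level the closest work deals with Hamiltonian systems perturbed by conservative noise.
Olla, Varadhan and Yau \cite{OVY93} showed that their limit states are mixtures of Gibbs states, and Fritz, Funaki and Lebowitz \cite{FFL94} treated lattice systems.
Noise of finite range was studied by Liverani and Olla \cite{LO96} and by Fritz, Liverani and Olla \cite{FLO97}, the latter for bounded velocities.
In those papers the noise is added for the purpose and, as far as we know, the finite-range results need a lower bound on the density.

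Here we prove a result of this type for the rejection-free dynamics with nothing added to it.
We use the entropy method of \cite{GPV88}.
From \cite{OVY93,FFL94,LO96} we take the plan of first generating enough conservative moves to identify the velocities, and then identifying the positions from stationarity.
The new step is to pass from particles in contact to particles at arbitrary distance.
This has to be done at any density, with unbounded velocities and a singular potential, and with collisions that also conserve angular momentum.

\section{The event-driven scheme}

Consider $N$ particles with states $z_i=(x_i,v_i)$ in a periodic cube of side $L$ in three dimensions.
Write $x_{ij}=x_i-x_j$, $v_{ij}=v_i-v_j$ and $U=\sum_{i<j}u(|x_{ij}|)$.
The cutoff radius is the unit of length.
We make the following assumption throughout.
\begin{itemize}
\item[(U)] The potential $u$ is continuous on $(0,\infty)$, vanishes on $[1,\infty)$, and is $C^1$ on $(0,1]$, where $u'$ has finitely many zeros.
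It is stable: the energy of any $N$ points is at least $-C_uN$.
\end{itemize}
Let $\Phi_t$ denote free flight and $X=\sum_i v_i\cdot\nabla_{x_i}$ its generator.
Put
\begin{equation}
\lambda_{ij}^\pm=\beta\max\bigl(\pm Xu(|x_{ij}|),0\bigr).
\end{equation}
The pair $ij$ collides at rate $\lambda^+_{ij}$.
The collision $R_{ij}$ exchanges the components of $v_i$ and $v_j$ along $x_{ij}$, so that $\lambda_{ij}^+\circ R_{ij}=\lambda_{ij}^-$.
Nothing else changes the velocities.

The invariant distribution found in \cite{Peters12} is $\mu\propto\exp(-\beta U-\sum_i|v_i|^2/2)$.
A density $h$ relative to $\mu$ evolves according to
\begin{equation}\label{eq:forward}
(\partial_t+X)h=\sum_{i<j}\lambda^-_{ij}\,(h\circ R_{ij}-h).
\end{equation}
Suppose that $h$ is bounded away from $0$ and $\infty$, and write $h'=h\circ R_{ij}$.
The chain rule and the identity $\int X\eta\,d\mu=\beta\int\eta\,XU\,d\mu$ give
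\begin{equation}\label{eq:production}
-\frac{d}{dt}\int h\ln h\,d\mu=\sum_{i<j}\int\lambda^-_{ij}\Bigl(h'\ln\frac{h'}h-h'+h\Bigr)d\mu
\ \ge\ \sum_{i<j}\int\lambda^-_{ij}\bigl(\sqrt{h'}-\sqrt h\bigr)^2d\mu .
\end{equation}

\subsection{Fixed-$N$ proof-of-principle}

For a stationary $h$ the right-hand side of Eq.~\eqref{eq:production} vanishes.
Then the collision terms in Eq.~\eqref{eq:forward} vanish too, and $Xh=0$.
Almost every free flight is equidistributed on the torus of configurations.
Hence $h$ depends on the velocities only, and the positions are canonical.

This shows the mechanism: collisions and free flight act as separate symmetries.
It also relies on flights that explore a $3N$-dimensional torus, so it tells us nothing about a run of realistic length.
For a large system the two symmetries have to be combined locally.

\section{The thermodynamic limit}

\subsection{Equilibrium states}

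A configuration $\omega$ is a set of states $(x,v)\in\R^3\times\R^3$ with finitely many positions in each bounded region.
We write $|\omega_B|$ for the number of particles in $B$, and $W(x|\omega)=\sum_ju(|x-x_j|)$.
A measurable observable $g$ is \emph{tame} if, for some ball $B$, it depends only on the particles in $B$ and $|g|\le C+C\sum_{x_i\in B}(1+|v_i|)$.

A translation-invariant distribution of configurations is an \emph{equilibrium state} if it has two properties.
First, the positions form a grand-canonical Gibbs state for $u$ at inverse temperature $\beta$, with some activity $\zeta\ge0$.
In the form given by Nguyen and Zessin \cite{NZ79}, this means that
\begin{equation}\label{eq:gnz}
\E\sum_i g(x_i,\omega\setminus z_i)=\zeta\,\E\int g(x,\omega)\,e^{-\beta W(x|\omega)}\,dx
\end{equation}
for all functions $g\ge0$ of the positions.
Second, the velocities are independent of the positions and of each other, and have a common Gaussian law with mean $\bar v$ and covariance $\theta\mathbf I$, $\theta>0$.
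The case $\zeta=0$ is the vacuum.
The kinetic parameter $\theta$ is unrelated to $\beta$.

\subsection{Convergence without redrawing}

\begin{theorem}
Assume (U) and fix $\beta,\rho,H_0>0$.
Let $L_n\to\infty$, $N_n/L_n^3\to\rho$ and $T_n\to\infty$, with no relation between $T_n$ and $L_n$.
Start the $n$-th system from any distribution whose relative entropy with respect to $\mu$ is at most $H_0N_n$.
Let $\nu_n$ be the distribution of the configuration at a uniform random time in $[0,T_n]$, seen from a uniform random point of the box.

Then every subsequence has a further subsequence along which $\nu_n(g)\to\nu(g)$ for all tame $g$, where $\nu$ is translation invariant.
Almost every translation-ergodic component of $\nu$ is an equilibrium state.
\end{theorem}

The proof is given in appendix \ref{app:proof}.
The theorem also yields a statement about individual snapshots of one run.
Let $\bar g(t)$ be the average of $g$ over all translates of the configuration at time $t$.

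\begin{corollary}
Let $g$ be a vector of tame observables, and let $\mathcal C$ be the closed convex hull of its finite expectations in equilibrium states.
For each $\delta>0$ there is a $T_0=T_0(u,\beta,\rho,H_0,g,\delta)$ such that
\[
\frac1T\int_0^T\E\,\mathrm{dist}\bigl(\bar g(t),\mathcal C\bigr)\,dt\le\delta
\]
whenever $T,L\ge T_0$, $N=\lfloor\rho L^3\rfloor$, and the initial relative entropy is at most $H_0N$.
\end{corollary}

\begin{proof}
Otherwise there is a sequence of counterexamples, with a limit $\nu$ as in the theorem.
Let $g_R$ be the average of $g$ over translations of length at most $R$.
By convexity the left-hand side is at most $\nu_n(\mathrm{dist}(g_R,\mathcal C))$, which converges to $\nu(\mathrm{dist}(g_R,\mathcal C))$.
By the ergodic theorem this tends to zero as $R\to\infty$.
\end{proof}

In particular, every local identity that holds in all Gibbs states at inverse temperature $\beta$ holds approximately in most snapshots, after a time independent of $N$.

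\subsection{Lennard-Jones interaction}

For a cutoff $r_c\ge\sigma$ the truncated-shifted Lennard-Jones potential lies above the full one, which is stable \cite{Ruelle69}.
So (U) holds.
The entropy condition holds for the usual way of starting a run.
Place the particles uniformly in small disjoint balls around lattice sites, label them at random, and draw the velocities once, independently, from a bounded density with finite variance.
Thus the theorem applies to the fluid simulated in \cite{Peters12}, with $r_c=2.5\sigma$.
That simulation was done at the critical point, which is allowed here because no decay of correlations is assumed.

\section{Discussion}

Peters and de With showed that the canonical ensemble is invariant.
We have shown that Gibbs states, with Maxwellian velocities, are all that survives locally in a long run of a large system, even when the velocities are never redrawn.

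Mixtures cannot be excluded from the conclusion.
Start with all particles in one half of the box and let $T_n/L_n\to0$.
The mean displacement is $O(T_n)$, so the limit has density $\rho$ and gives weight at least $1/2$ to the vacuum.
The theorem therefore concerns local equilibrium, and does not address the slower levelling of macroscopic profiles.

The proof uses compactness and gives no explicit value of $T_0$.
It does not cover hard cores, many-body potentials or the straight event-chain variant.

\appendix
\section{Proof of convergence}
\label{app:proof}

We show that the averaged density hardly changes when finitely many particles are rearranged in a way that respects their conserved quantities.
This is proved first for pairs in contact, then for pairs whose free trajectories were in contact in the past, and then for any set of particles.
The limit is identified in the last two subsections.
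Constants $C,c>0$ do not depend on $n$, and $\E$ refers to the limit $\nu$.
We drop the index $n$ from $N$, $L$ and $T$.

\subsection{Entropy estimates}

We first check that the process is well defined.
Fix the times and the pairs of finitely many collisions.
The map from the initial to the final state preserves volume.
Since $\sum(\lambda^+_{ij}-\lambda^-_{ij})=\beta XU$, the weight of the path satisfies
\[
e^{-\beta U(0)}\,e^{-\int\sum\lambda^+}\prod\lambda^+=e^{-\beta U(t)}\,e^{-\int\sum\lambda^-}\prod\lambda^- ,
\]
with the products evaluated just before and just after the collisions, respectively.
So the process, killed at a possible explosion, is adjoint in $L^2(\mu)$ to the one that flies backwards and collides at rates $\lambda^-_{ij}$.
In particular $\mu$ is subinvariant.
The function $|u'|e^{-\beta u}$ is integrable, because $u$ is piecewise monotone and bounded below.
Starting from $\mu$, the expected number of collisions in a finite time is therefore finite.
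Flights meet a coincidence $x_i=x_j$ with probability zero.
Hence there is no explosion, $\mu$ is invariant, and Eq.~\eqref{eq:forward} holds along almost every free trajectory.

By convexity and monotonicity of relative entropy, $H(\nu_n|\mu)\le H_0N$.
Let $\mathsf P$ be the Poisson process of unit density with standard Gaussian velocities.
Confining the particles near lattice sites bounds the partition function from below, and together with stability this gives $d\mu/d\mathsf P\le e^{CN}$.
So $H(\nu_n|\mathsf P)\le CN$.
Superadditivity and translation invariance then give, for the restriction to a cube $\Lambda$,
\begin{equation}\label{eq:entropy}
H_\Lambda(\nu_n|\mathsf P)\le C|\Lambda| .
\end{equation}
As in \cite{GZ93}, the entropy inequality shows that local densities and tame observables are uniformly integrable, and that $\sum_{x_i\in\Lambda}|v_i|^2$ has bounded mean.
Along a subsequence, which we now fix, $\nu_n(g)\to\nu(g)$ for all tame $g$.
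The limit is translation invariant, satisfies the same two bounds, and is locally absolutely continuous.

We may average the initial density over translations and permutations.
We may also truncate it from above and below, changing it by $o(1)$ in $L^1(\mu)$ and in entropy.
Neither step changes $\nu$.
Write the Lebesgue density of $\nu_n$ as $fe^{-\beta U}$.
Averaging Eq.~\eqref{eq:forward} over time gives
\begin{equation}\label{eq:f}
Xf=\sum_{i<j}\lambda^-_{ij}(f\circ R_{ij}-f)+\mathsf r,\qquad \int|\mathsf r|\,e^{-\beta U}\le 2/T .
\end{equation}
By Eq.~\eqref{eq:production} and convexity, $\sum_{i<j}\int\lambda^-_{ij}(\sqrt{f\circ R_{ij}}-\sqrt f)^2e^{-\beta U}\le CN/T$.
By translation invariance, the pairs in a fixed ball $B$ contribute at most $C/T$.
Let $E_{ij}$ be the event that $x_i,x_j\in B$, that $|x_{ij}|\ge\epsilon$, and that $B$ holds at most $M$ particles.
On this event $\lambda^\pm_{ij}\le C|v_{ij}|$, so the Cauchy--Schwarz inequality gives
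\begin{equation}\label{eq:small}
\sum_{i<j}\int_{E_{ij}}\lambda^-_{ij}\,|f\circ R_{ij}-f|\,e^{-\beta U}\le C\,T^{-1/2}\to0 .
\end{equation}

\subsection{Neutral moves}

Tag $k$ particles near the origin.
Write $z\in\R^{6k}$ for their states and $\omega$ for the other particles, and put
\[
W(z|\omega)=U(z,\omega)-U(\omega),\qquad d\sigma=\frac{N!}{(N-k)!}\,e^{-\beta U(\omega)}\,dz\,d\omega .
\]
All sets of pairs $(z,\omega)$ used below are independent of $n$ and involve $\omega$ only in a bounded region.
Such a set is \emph{regular} if the following hold on it:
$z$ stays in a compact set;
$|\omega_B|$ is bounded, for an open ball $B$ containing the closed unit neighbourhood of the tagged positions;
and each tagged particle stays a fixed distance away from every other particle.
On a regular set $W$ is bounded, and so is the number of ways to choose the tagged particles.
For tame $\phi$ with regular support we therefore have
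\begin{equation}\label{eq:m}
\int\phi\,f\,d\sigma\ \to\ \int\phi\,dm_k:=\E\sum_{z\subset\omega}e^{\beta W(z|\omega\setminus z)}\,\phi(z,\omega\setminus z),
\end{equation}
where the sum runs over ordered $k$-tuples of distinct particles.

The ten quantities preserved by collisions among the tagged particles are
\[
Q(z)=\Bigl(\sum x_i,\ \sum v_i,\ \sum x_i\times v_i,\ \sum|v_i|^2\Bigr).
\]
A \emph{move} is a diffeomorphism $S$ between open subsets of $\R^{6k}$ that preserves $Q$.
It acts on $(z,\omega)$ leaving $\omega$ fixed.
We call it \emph{neutral} if
\begin{equation}\label{eq:neutral}
\int_A|f\circ S-f|\,d\sigma\to0
\end{equation}
whenever $A$ and $SA$ are regular and $z$ stays in a compact subset of the domain.
A neutral move that preserves volume preserves $m_k$, by Eq.~\eqref{eq:m}.

We often use the following \emph{cutoff principle}.
Suppose that sets $A_j$ increase to $A$ up to a Lebesgue-null set.
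By Eq.~\eqref{eq:m} and absolute continuity, $\lim_j\limsup_n\int_{A\setminus A_j}(f+f\circ S)\,d\sigma=0$.
So it is enough to check Eq.~\eqref{eq:neutral} on each $A_j$.
This has three consequences.
\begin{itemize}
\item[(N1)] Neutrality is a local property, and is preserved under inverses and compositions.
For a composition, cut off so that the intermediate image is regular.
\item[(N2)] The collision $R=R_{12}$ is neutral on $0<|x_{12}|<1$.
Use Eq.~\eqref{eq:small} on $\{\lambda_{12}^-\ge1/j\}$ and on its image under $R$.
\item[(N3)] If $S$ is neutral, so is $S\times\mathrm{id}$ for a larger number of tagged particles.
Conversely, let $S\times\mathrm{id}$ be neutral on $O\times G$, where $G$ is open and has bounded positions.
Then Eq.~\eqref{eq:neutral} holds for $S|_O$ on the part of $A$ where $\omega$ contains a tuple from $G$.
Indeed, after a cutoff the extra particles have bounded interaction energy and can be chosen in boundedly many ways.
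\end{itemize}

The next estimate transports a move along free flight.
For a move $S$ of two particles put $S^{(t)}=\Phi_tS\Phi_{-t}$.

\begin{lemma}\label{lem:transport}
Let $S$ preserve volume and let $t\ge0$.
For $0\le\tau\le t$ let $\varphi_\tau(z,\omega)\ge0$ be a smooth bounded local weight that does not depend on the velocities in $\omega$.
Suppose that its support, and the image of its support under $S^{(\tau)}$, lie in a fixed regular set.
Then $\delta_\tau=|f\circ S^{(\tau)}-f|$ satisfies
\[
\int\varphi_t\delta_t\,d\sigma\le\int\varphi_0\delta_0\,d\sigma+\int_0^t\!\!\int|(\partial_\tau+X)\varphi_\tau|\,\delta_\tau\,d\sigma\,d\tau+o(1).
\]
\end{lemma}

\begin{proof}
We have $(\partial_\tau+X)(f\circ S^{(\tau)})=(Xf)\circ S^{(\tau)}$, and collisions within $\omega$ commute with $S^{(\tau)}$.
So Eq.~\eqref{eq:f} gives
\[
(\partial_\tau+X)\delta_\tau\le\sum_{i<j\text{ in }\omega}\lambda^-_{ij}(\delta_\tau\circ R_{ij}-\delta_\tau)+|\mathsf r'|+|\mathsf r'|\circ S^{(\tau)},
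\]
where $\mathsf r'$ is $\mathsf r$ plus the collision terms that involve a tagged particle.
Multiply by $\varphi_\tau$ and integrate against $\sigma$.
The terms with $\mathsf r'$ are $o(1)$, by Eqs.~\eqref{eq:f} and \eqref{eq:small}.
The sum contributes $\beta\int\varphi_\tau\delta_\tau\,XU(\omega)\,d\sigma$.
This cancels the derivative of $e^{-\beta U(\omega)}$ that appears when $X$ is integrated by parts.
\end{proof}

The number of nearby particles is cut off as follows.
Take concentric balls $B'\Subset B$ and a smooth $\xi:\R^3\to[0,1]$ that equals $1$ on $B'$ and is supported in $B$.
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.
Put $\chi_M(\omega)=\chi(\sum_j\xi(x_j)^2-M)$.
Then $\chi_M=1$ if $|\omega_B|\le M$, and $|\omega_{B'}|\le M+1$ on the support of $\chi_M$.
Moreover,
\begin{equation}\label{eq:count}
|X\chi_M|\le C\,\mathbf 1\{|\omega_B|\ge M\}\Bigl(\sum_{x_j\in B}|v_j|^2\Bigr)^{1/2}.
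\end{equation}

\subsection{Generating new moves}

The arguments of this subsection are of the kind used for orbits of vector fields \cite{Sussmann73}.
A smooth vector field is \emph{tangent} if it preserves $Q$, and \emph{neutral} if its local flow consists of neutral moves.
Let $\mathcal D_p$ be the span of the values at $p$ of neutral fields defined near $p$.
Call $p\in\R^{6k}$ \emph{full} if $dQ_p$ has rank $10$ and $\mathcal D_p=\ker dQ_p$.
The full points form an open set.
By (N1), neutral moves map full points to full points.

\begin{lemma}\label{lem:full}
On the set of full points every tangent field is neutral.
Hence the ends of a path of full points within a level set of $Q$ are related by a neutral move.
\end{lemma}

\begin{proof}
Let neutral fields $Y_1,\dots,Y_d$ form a basis of $\ker dQ$ near $p$, and put $S_\alpha=e^{\alpha_1Y_1}\cdots e^{\alpha_dY_d}$.
Use coordinates of which $Q$ forms the first ten.
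For a box $O$ around $p$, let $F(z)$ be the level set of $Q$ in $O$ through $z$.
If $O$ is small, $\alpha\mapsto S_\alpha z$ parametrizes $F(z)$ with bounded Jacobian.

Let $S$ be any move within $O$.
By the cutoff principle we may assume that $(z',\omega)$ lies in a fixed regular set for at least half of the points $z'\in F(z)$.
Average the inequality
\[
|f(Sz)-f(z)|\le|f(Sz)-f(z')|+|f(z')-f(z)|
\]
over these $z'$.
Substitute $z'=S_\alpha Sz$ in the first term and $z'=S_\alpha z$ in the second.
Both integrals tend to zero, by dominated convergence in $\alpha$.
So $S$ is neutral, and (N1) finishes the proof.
\end{proof}

For a pair put $x=x_{12}$, $w=v_{12}$ and $J=x\times w$.
Let $y$ be its midpoint and $V$ its mean velocity.
Fixing $Q$ means fixing $y,V,J$ and $|w|$.
If $J\ne0$, then $dQ$ has rank $10$ and the level set is a cylinder.
Its coordinates are the polar angle $\vartheta$ of $x$ in the plane $J^\perp$ and the time $s=x\cdot w/|w|^2$ since closest approach.
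The impact parameter $b=|J|/|w|$ is constant on it.

Two volume-preserving flows span this cylinder, and both commute with $\Phi_t$.
The \emph{delay} sends $x$ to $x+\alpha w$ and fixes the velocities.
The \emph{rotation} turns $x$ and $w$ about $J$.
Its velocity component $\delta v_1=-\delta v_2$ is a nonzero multiple of $x^\perp$, the part of $x$ orthogonal to $w$.
We call two particles \emph{joined} if all nearby pair states with $J\ne0$ are full.

\begin{lemma}\label{lem:grow}
(a) Three pairwise joined particles are full if $\det(x_{ij},v_{12},v_{13})\ne0$ for all three pairs $ij$.

(b) Let $p$ be full and let $i$ be one of its particles.
Suppose that two other particles of $p$ have $J\ne0$.
If a further particle $z_j$ is joined to $z_i$, then $(p,z_j)$ is full.
\end{lemma}

\begin{proof}
In both cases $dQ$ has rank $10$, since $Q$ is additive and some pair has $J\ne0$.

(a) The three delays give three independent vectors of $\mathcal D_p$ with zero velocity component.
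A short delay of the pair $ik$ fixes all velocities and adds a multiple of $v_{ik}$ to $x_{ij}$.
The old and the new $x_{ij}^\perp$ span $v_{ij}^\perp$, by the determinant condition.
Pulling back the rotation of $ij$, we obtain vectors of $\mathcal D_p$ with any velocity component $\delta v_i=-\delta v_j\perp v_{ij}$, $\delta v_k=0$.
A triple $(a_1,a_2,a_3)$ orthogonal to all these components satisfies $a_i-a_j=c_{ij}v_{ij}$.
The $c_{ij}$ are equal because the velocities are not collinear, so such triples form a space of dimension $4$.
Thus $\dim\mathcal D_p\ge3+5=18-10$.

(b) The two other particles can absorb any small change of $Q$.
So small neutral moves of $p$ take $z_i$ to every nearby state, and they leave $z_j$ fixed.
Pull back the delay and the rotation of the pair $ij$ from these states.
Their $z_j$-components are nonzero multiples of $(v_{ij},0)$ and $(\ast,x_{ij}^\perp)$.
These span $\R^6$ as $z_i$ ranges over an open set.
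Together with $\ker dQ_p\times\{0\}$ this gives the required dimension.
\end{proof}

\subsection{Pairs in contact}

\begin{lemma}\label{lem:contact}
Particles at distance less than $1$ are joined.
\end{lemma}

\begin{proof}
Fix a pair state $p$ with $|x|<1$ and $J\ne0$, and a small compact neighbourhood $P$ of its two positions.
Consider sets $\Omega$ of environments that satisfy the conditions for regularity uniformly over tagged positions in $P$.
Put
\[
\Delta(S)=\limsup_n\int_{O\times\Omega}|f\circ S-f|\,d\sigma .
\]
A bound on $\Delta$ is understood to hold for some neighbourhood $O$ of $p$ and every such $\Omega$, with constants depending on $\Omega$.
The neighbourhood will shrink finitely many times, independently of the parameters $t$ and $\tau$ below.
All maps that follow preserve volume and keep the positions in $P$.
The quantity $\Delta$ is subadditive under compositions whose intermediate images stay in the previous neighbourhood.

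Apply Lemma~\ref{lem:transport} with a fixed weight that equals $1$ on $O\times\Omega$ and is supported in a slightly larger set of the same kind.
Let $\Delta'$ refer to the larger set.
By Eq.~\eqref{eq:count}, the second moment of the velocities and the Cauchy--Schwarz inequality,
\[
\Delta(S^{(t)})\le\Delta'(S)+C\int_0^t\Delta'(S^{(\tau)})^{1/2}\,d\tau .
\]
We use this twice, starting from the trivial bound by a constant.
It shows that
\begin{equation}\label{eq:short}
\Delta(S)=O(\delta)\quad\text{implies}\quad\Delta(S^{(t)})=O\bigl(\delta+t(\delta+t)^{1/2}\bigr).
\end{equation}

On the cylinder, $R$ is the map $(\vartheta,s)\mapsto(\vartheta,-s)$.
Free flight has $\dot s=1$ and $\dot\vartheta=a(s):=|J|/(b^2+|w|^2s^2)$.
Hence $G_t=R\circ R^{(t)}$ is given by
\[
G_t(\vartheta,s)=\Bigl(\vartheta+\int_{s-2t}^{s-t}a-\int_{s-t}^sa,\ \ s-2t\Bigr).
\]
By (N2) and Eq.~\eqref{eq:short}, $\Delta(G_t)=O(t^{3/2})$.
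Fix a small $\kappa>0$ with $a(s-\kappa)\ne a(s)$ at $p$.
For $2jt=\kappa$, let $\Gamma$ be the $j$-th power of $G_t$.
It lowers $s$ by $\kappa$ and changes $\vartheta$ by a function of $(s,Q)$ that is $O(t)$ in $C^1$.
Also $\Delta(\Gamma)=O(t^{1/2})$.

Now let $0\le\tau\le\tau_0$ and choose $t\le\tau_0^3$.
By Eq.~\eqref{eq:short}, the map $\Gamma^{-1}\circ\Gamma^{(\tau)}$ has $\Delta=O(\tau_0^{3/2})$.
It fixes $s$ and rotates by an angle $\psi_\tau(s,Q)$, where $\psi_0=0$ and
\[
\partial_\tau\psi_\tau=a(s-\tau-\kappa)-a(s-\tau)+O(t).
\]
Near $p$ this derivative is bounded and bounded away from zero.
Take the $\lfloor\eta/\tau_0\rfloor$-th power of the map, with $\eta$ small and fixed.
This power has $\Delta=O(\tau_0^{1/2})$.
For $\tau$ uniform in $[0,\tau_0]$, its angle has a density at least $c$ on a fixed interval $I$ with endpoint $0$.
Average over $\tau$ and let $\tau_0\to0$.
Writing $\Theta_\alpha$ for rotation by $\alpha$, we get
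\[
\lim_n\int_I\int_{O\times\Omega}|f\circ\Theta_\alpha-f|\,d\sigma\,d\alpha=0 .
\]

Let $\psi(s,Q)$ be any small angle.
Write $\Theta_\psi=\Theta_\alpha^{-1}\Theta_{\alpha+\psi}$ and average over the middle third of $I$.
This gives $\Delta(\Theta_\psi)=0$.
It follows that the pure shift $s\mapsto s-2t$, which differs from $G_t$ by such a rotation, has $\Delta=O(t^{3/2})$.
Shifts form a group, so subadditivity gives $\Delta=0$ for all small shifts.

It remains to remove the restriction on $\omega$.
Consider a rotation or a shift whose paths stay in contact.
By the cutoff principle we may assume that $\omega$ has boundedly many particles nearby and stays a distance $\epsilon$ from the two curves traced by the pair.
Cover the paths by finitely many of the neighbourhoods above, with $P$ of diameter less than $\epsilon/2$, and split the flow into short steps.
Each step contributes zero in the limit.
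So $\partial_\vartheta$ and $\partial_s$ are neutral.
\end{proof}

\subsection{Pairs at a distance}

To follow a pair over a long flight we must control the two cutoffs in the weight of Lemma~\ref{lem:transport}.
One limits the number of nearby particles, and the other keeps them away from the singularity of $u$.
The entropy bound alone does not control either, because $m_2$ contains the factor $e^{\beta W}$.
For the first cutoff we show that a large crowd can be rearranged into a bridge between the two particles.

\begin{lemma}\label{lem:crowd}
For every open ball $B$ there is an $M_0$ with the following property.
Let $S$ be a delay or a rotation, restricted to pairs with $J\ne0$ whose paths stay in $B$.
If $A$ and $SA$ are regular, then Eq.~\eqref{eq:neutral} holds on $A\cap\{|\omega_B|\ge M_0\}$.
\end{lemma}

\begin{proof}
Choose an integer $q>2\,\mathrm{diam}\,B$, put $l=7+4q$, and choose $\epsilon$ with $8l\epsilon^2<1$.
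If $M_0$ is large, any $M_0$ particles in $B$ include $l$ whose positions have diameter less than $\epsilon$.
We show that $(z,p)$ is full for every pair $z$ in $B$ and every such $l$-tuple $p$ outside a closed null set.
Lemma~\ref{lem:full} and (N3) then give the claim.

The first three particles of $p$ stay fixed.
They are full by Lemmas~\ref{lem:contact} and \ref{lem:grow}(a).
By Lemma~\ref{lem:grow}(b), so is any collection connected to them through distances less than $1$.
We move the other $l-3$ particles along a path that preserves their $Q$ and keeps them connected in this way.

The positions move in two stages.
First take four of these particles, and let $\Sigma_0=\sum(x_i-\bar x)(x_i-\bar x)^{\mathrm T}$ be their scatter matrix about their centroid.
It is positive definite and less than $\mathbf I/16$.
Expand the four about their centroid by $\Sigma_t^{1/2}\Sigma_0^{-1/2}$, where $\Sigma_t=(1-t)\Sigma_0+t\,\mathbf I/16$.
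They stay within $1/4$ of the centroid.
Next let $x_0$ be the position of a fixed particle, and let $x_1,x_2$ be the positions in $z$.
Displace the remaining $4q$ particles by
\[
\pm\,t\,(j/q)(x_i-x_0),\qquad i=1,2,\quad j=1,\dots,q,\quad 0\le t\le1 .
\]
Both stages preserve the centroid and connectedness.
At the end, two chains reach to within $\epsilon$ of $x_1$ and $x_2$.

The velocities of the moving group must follow.
Let $\mathcal M$ be its inertia tensor, $J_0$ its angular momentum, and $E_0$ twice its kinetic energy, all in its centre-of-mass frame.
At given positions, the velocities with the prescribed $Q$ consist of a rigid motion plus a vector orthogonal to all rigid motions.
That vector has squared length $E_0-J_0\cdot\mathcal M^{-1}J_0$ and is otherwise arbitrary.
This number is positive initially, outside a null set.
It cannot decrease in the first stage, because $\mathcal M$ increases.
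In the second stage $\mathcal M\ge\mathbf I/8$, while $|J_0|^2\le l\epsilon^2E_0<E_0/8$, so it stays positive.
Hence the velocities can be chosen continuously.

We have found a path of full points in a level set, from $p$ to some $p'$ for which $(z,p')$ is full.
By Lemma~\ref{lem:full} a neutral move takes $p'$ to $p$.
So $(z,p)$ is full.
\end{proof}

For the second cutoff, let $d(z,\omega)$ be the least distance between a tagged and an untagged particle.

\begin{lemma}\label{lem:core}
Let $K$ be a compact set of pair states with $x_1\ne x_2$, and let the ball $B'$ contain the $2$-neighbourhood of their positions.
Put $A=\{z\in K,\ |\omega_{B'}|\le M\}$ and $\mathcal V=1+\sum_{x_j\in B'}|v_j|$.
Then
\[
\int_A\mathcal V\,dm_2<\infty,\qquad\int_{A\cap\{d<\epsilon\}}\mathcal V\,dm_2=o(\epsilon).
\]
\end{lemma}

\begin{proof}
Fix $\epsilon_0<\frac14\min(1,\min_K|x_{12}|)$.
The set $A\cap\{d\ge\epsilon_0\}$ is regular, so we need only consider $d<\epsilon\le\epsilon_0$.
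If a tagged particle has a neighbour closer than $\epsilon_0$, couple it to the nearest one and tag that neighbour too.
This gives one or two disjoint couples.
Since $u$ is bounded below and $|\omega_{B'}|\le M$, our integral is at most a constant times the corresponding integrals for $m_3$ and $m_4$.

Apply a delay to each couple, changing its relative position by a length $\ell\in[0,1/2]$.
The lengths for two couples are varied independently.
The couples stay in contact, so this preserves $m_3$ or $m_4$ by Lemma~\ref{lem:contact}.
Each moved particle travels on a straight line and has at most $M+1$ particles to avoid.
So for at least half of the choices of lengths, the moved particles end at distance at least $c(M)$ from all others.
At such end points $W$ is bounded.

Average over the lengths and change variables to the end point.
Consider the couple that realized $d<\epsilon$.
For a given end point, its possible values of $\ell$ have measure at most $2\epsilon$.
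There are none unless its impact parameter is less than $\epsilon$.
The integral is therefore at most
\[
C\epsilon\;\E\bigl[\mathcal V\,\mathbf 1\{\text{some pair in $B'$ has } b<\epsilon\}\bigr].
\]
This is finite, and it is $o(\epsilon)$ by absolute continuity.
\end{proof}

Call a pair \emph{linked} if $J\ne0$ and $|x+tw|<1$ for some $t\le0$.
Only past times are allowed, because Lemma~\ref{lem:transport} runs forward.

\begin{lemma}\label{lem:link}
Linked pairs are full.
Hence two particles are joined whenever $|x+tw|<1$ for some $t\le0$.
\end{lemma}

\begin{proof}
Let $p$ be linked, with $\Phi_{-t}p$ in contact for some $t\ge0$.
Let $S=S_\alpha$ be a delay or a rotation with small parameter $\alpha$, so that $S^{(\tau)}=S$.
Let $\chi_0$ be a smooth bump equal to $1$ near $\Phi_{-t}p$, supported in contact states with $J\ne0$.
Choose $B'$ to contain the $2$-neighbourhood of all tagged positions that occur below.
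Choose $B\Supset B'$ and $M\ge M_0(B)$.
Apply Lemma~\ref{lem:transport} with
\[
\varphi_\tau=\chi_0(\Phi_{-\tau}z)\;\chi_M(\omega)\prod_{x',\,j}\chi\bigl(2-|x'-x_j|/\epsilon\bigr),
\]
where $x'$ runs over the four positions in $z$ and $Sz$, and $j$ over $\omega$.
The supports are regular, because $b$ is bounded below.

The initial term tends to zero by Lemma~\ref{lem:contact}.
The first factor of $\varphi_\tau$ is annihilated by $\partial_\tau+X$.
The term with $X\chi_M$ tends to zero for fixed $\epsilon$, by Eq.~\eqref{eq:count}, Lemma~\ref{lem:crowd} and the Cauchy--Schwarz inequality.
In the remaining term use $\delta_\tau\le f+f\circ S$, and change variables in the second summand.
With $A$ as in Lemma~\ref{lem:core}, for a suitable $K$ and with $M+1$ in place of $M$, we obtain
\begin{equation}\label{eq:flux}
\limsup_n\int\varphi_t\,|f\circ S_\alpha-f|\,d\sigma\le\frac C\epsilon\sum_{\alpha'\in\{0,\alpha,-\alpha\}}\int_A\mathcal V\,\mathbf 1\{d(S_{\alpha'}z,\omega)\le2\epsilon\}\,dm_2 .
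\end{equation}

The term $\alpha'=0$ vanishes as $\epsilon\to0$, by Lemma~\ref{lem:core}.
As $\alpha$ varies, each position in $S_\alpha z$ traces a segment or a circular arc, with speed and radius bounded below.
So the other two indicators have $\alpha$-integral at most $C\epsilon$.
That integral is zero unless a particle of $\omega$ lies within $2\epsilon$ of these curves.
The measure $\mathcal V\,dm_2$ on $A$ is finite and absolutely continuous.
Hence the right-hand side of Eq.~\eqref{eq:flux} tends to zero in $L^1(d\alpha)$.

By Fatou's lemma its lower limit is zero for almost every small $\alpha$, simultaneously for all integers $M\ge M_0$.
By the cutoff principle, $S_\alpha$ is neutral near $p$ for these $\alpha$.
Every small parameter is a sum of two such values, so both flows are neutral near $p$.
\end{proof}

\subsection{Arbitrary sets of particles}

We next show that linked pairs exist.
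The idea that free flight decorrelates particles with different velocities is familiar from the ideal gas \cite{ES94}.

\begin{lemma}\label{lem:exist}
Under $\nu$, almost every nonempty configuration contains a linked pair.
\end{lemma}

\begin{proof}
Suppose not.
A nonempty configuration is almost surely infinite, with distinct velocities.
So there are disjoint bounded boxes $V_1,V_2$ of velocities and an invariant event of positive probability with two properties: no pair is linked, and the particles with velocity in either box have density at least $c$.
Condition $\nu$ on this event, and write $\E'$ for the expectation.
The bound \eqref{eq:entropy} persists for large cubes, with another constant.

For $t\le0$ let $g_t$ be the indicator of the union of the open balls of radius $1/2$ around the points $x_j+tv_j$ with $v_j\in V_1$.
These balls are disjoint.
So the spatial mean of $g_t$ is an invariant random variable $\gamma\ge c$ that does not depend on $t$.
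Let $\langle\cdot\rangle$ denote the average over $v\in V_2$.
For fixed $t'$, translation invariance and the mean ergodic theorem give
\[
\E'\bigl\langle(g_t(tv)-\gamma)(g_{t'}(t'v)-\gamma)\bigr\rangle
=\E'\bigl[(g_t(0)-\gamma)\,\bigl\langle g_{t'}((t'-t)v)-\gamma\bigr\rangle\bigr]\to0\qquad(t\to-\infty).
\]
Given $q$, choose times $t_1,\dots,t_q$ successively so that all these covariances are at most $1/q$.
Let $F_\Lambda$ be the set of $(x,v)\in\Lambda\times V_2$ with $g_{t_i}(x+t_iv)=0$ for all $i$.
By Chebyshev's inequality its mean volume is at most $C|\Lambda|/q$.
Yet it contains every particle in $\Lambda\times V_2$, since there are no links.

The set $F_\Lambda$ is determined by the particles with velocity in $V_1$ within a fixed distance of $\Lambda$.
Under $\mathsf P$, given these particles, the number of particles in $F_\Lambda$ is Poisson, with a mean $\Pi\le C\,\mathrm{vol}(F_\Lambda)$.
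Apply the entropy inequality to $a$ times this number minus $(e^a-1)\Pi$, whose exponential has $\mathsf P$-mean one.
Dividing by $|\Lambda|$ and letting $\Lambda$ grow gives $ac\le C+Ce^a/q$.
This is false if first $a$ and then $q$ is chosen large.
\end{proof}

\begin{lemma}\label{lem:all}
For any number of particles, every tangent field is neutral.
\end{lemma}

\begin{proof}
The linked states in one level set form a connected half-cylinder.
By Lemmas~\ref{lem:full} and \ref{lem:link} they are related by neutral moves.
For $t\le0$ consider the plane
\[
\mathcal P_t=\{x':(x'-y-tV)\cdot J=0\}.
\]
We can make the first particle of the pair pass, at time $t$, through any point of $\mathcal P_t$ at distance at least $b/2$ from $y+tV$.
Choosing $s\ge0$ at that time keeps the pair linked.
Since $b<1$, the pair can \emph{reach} every point of $\mathcal P_t$ to within a distance less than $1/2$.

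Fix an open ball $K\subset\R^6$ of one-particle states.
Let $G$ be the open set of families of eight linked pairs with two properties.
Any three of the vectors $J$ are linearly independent.
For every $(x',v')\in\overline K$, one of the pairs satisfies
\begin{equation}\label{eq:cross}
[(x'-y)\cdot J]\,[(v'-V)\cdot J]>0 .
\end{equation}
This inequality implies that $x'+tv'\in\mathcal P_t$ for some $t<0$.

Almost every $p\in G$ is full.
Indeed, the planes $\mathcal P_{-1}$ of the first three pairs meet in a point.
Let each of the three pairs reach that point.
This neutral move sends a neighbourhood of $p$ to an open set on which three particles are pairwise joined.
Lemma~\ref{lem:grow}(a) applies almost everywhere on that set, and Lemma~\ref{lem:grow}(b) adds the three partners.
Each further pair can reach a point that the first pair can also reach.
After these two moves, Lemma~\ref{lem:grow}(b) adds both its members.
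Undoing all moves preserves fullness.

Let $G'$ be the open set of full points of $G$.
For $p\in G'$ and \emph{every} $z\in K^k$, the point $(z,p)$ is full.
To see this, add the particles of $z$ one at a time.
By Eq.~\eqref{eq:cross} some pair can reach the past trajectory of the new particle.
We then apply Lemmas~\ref{lem:link} and \ref{lem:grow}(b), and move the pair back.

Finally, almost every nonempty configuration contains infinitely many disjoint tuples from $G'$.
By the ergodic theorem, any pair that occurs has arbitrarily accurate translated copies, arbitrarily far out in every open cone.
So Lemma~\ref{lem:exist} provides four disjoint linked pairs.
By absolute continuity their vectors $(J,V\cdot J)\in\R^4$ are linearly independent.
The largest of the four numbers $|(v'-V)\cdot J|$ is therefore bounded below on $\overline K$.
For each of the four pairs take one accurate copy far out in the direction $J$, and one in the direction $-J$.
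These eight pairs satisfy the condition \eqref{eq:cross}, and they lie in $G'$ by absolute continuity.

Now apply Lemma~\ref{lem:full} and (N3) to the part of $G'$ inside a large ball.
As the ball grows, the $m_k$-measure of the environments without such a tuple tends to zero on every regular set.
Since $K$ was arbitrary, the lemma follows.
\end{proof}

\subsection{The velocities}

Let $\mathcal I$ be the $\sigma$-field of translation-invariant events.
An $\mathcal I$-measurable function is an almost sure limit of spatial averages of bounded local functions.
So it has a version that is unchanged when finitely many particles are added or removed.
The vacuum is an equilibrium state, so we consider nonempty configurations.
Their density is positive.
Let $\bar v$ and $|\bar v|^2+3\theta$ be the averages of $v_i$ and $|v_i|^2$ over the particles.
Both are finite and $\mathcal I$-measurable.

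For $k\ge3$ non-collinear positions, let $\Pi$ be the orthogonal projection of $\R^{3k}$ onto the complement of the rigid motions.
For any antisymmetric matrix $\mathbf A$, the flow $v\mapsto\exp(t\,\Pi\mathbf A\Pi)\,v$ preserves the positions, $Q$ and volume.
By Lemma~\ref{lem:all} it preserves $m_k$.
Apply this to the $k$ particles in the ball $B_R$ around the origin, with $\mathbf A$ in a countable dense set.
Condition on all positions, on the velocities outside $B_R$, and on the value of $Q$ inside.
The velocities inside are then distributed as
\[
v_i=\bar v_R+\Omega_R\times(x_i-\bar x_R)+r_R\,\frac{(\Pi\xi)_i}{|\Pi\xi|},
\]
where $\xi$ is standard Gaussian in $\R^{3k}$.
The mean velocity $\bar v_R$, angular velocity $\Omega_R$, centroid $\bar x_R$ and radius $r_R$ are fixed by the conditioning.

We conclude by the classical argument for uniform measures on large spheres \cite{DF87}.
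By the mean ergodic theorem the following hold almost surely along a sequence $R\to\infty$.
The number $k$ is of order $R^3$.
The inertia tensor divided by $R^5$ tends to a positive multiple of $\mathbf I$.
The angular momentum about the centroid is $o(R^4)$.
Hence $R\,\Omega_R\to0$, $\bar v_R\to\bar v$ and $r_R^2/3k\to\theta$.
Each component of $\xi-\Pi\xi$ has variance $O(1/k)$, and $|\Pi\xi|^2/3k\to1$ in probability.

Thus any fixed number of particles nearest to the origin have, in the limit, the velocities $\bar v+\sqrt\theta\,\xi_i$.
The conditioning includes the positions and $\mathcal I$.
Given these, the velocities are therefore independent Gaussians with mean $\bar v$ and covariance $\theta\mathbf I$.
Absolute continuity excludes $\theta=0$.

\subsection{The positions}

Let $\psi(v)=\arctan v^1$, where $v^1$ is the first component.
Consider
\[
\Psi=\sum_i\psi(v_i)\,g(x_i,\omega\setminus z_i),\qquad g(x,\omega)=e^{\beta W(x|\omega)}\phi(x)F(\omega).
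\]
Here $\phi\in C_c^\infty(\R^3)$, and $F$ is a smooth compactly supported function of finitely many sums $\sum_j\phi_l(x_j)$ with $\phi_l\in C_c^\infty(\R^3)$.
We require $F$ to bound the number of nearby particles and to keep them away from the support of $\phi$, as in the definition of a regular set.
Then $\Psi$ is bounded and Lipschitz along free flights.
Integrating Eq.~\eqref{eq:f} against $\Psi e^{-\beta U}$ and passing to the limit gives
\[
\E\Bigl[X\Psi+\sum_{i<j}\lambda^+_{ij}(\Psi\circ R_{ij}-\Psi)\Bigr]=0,
\]
because the integrand is tame.

Now average over the Gaussian velocities.
Let $\gamma>0$ be the conditional covariance of $\psi(v)$ and $v^1$.
The term $X\Psi$ gives $\gamma\sum_i\partial_1g$, where $\partial_1=\partial/\partial x^1$.
It also gives an invariant multiple of the derivative of $\sum_ig$ under translation of the whole configuration along $\bar v$, and this has mean zero.
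The Gaussian law is invariant under $R_{ij}$.
So the collision of $i$ with $j$ contributes $g$ times the mean of $(\lambda_{ij}^--\lambda_{ij}^+)\psi(v_i)$, and the sum over $j$ is $-\gamma\beta g\,\partial_1W$.
Altogether,
\[
\int\bar\gamma\;\partial_1\phi(x)\,F(\omega)\,dm_1=0,
\]
where $\bar\gamma$ is the conditional mean of $\gamma$ given the positions.
From here on we retain only the positions.

The function $\bar\gamma$ is positive, finite and translation invariant, so it does not depend on the tagged particle.
The functions $F$ determine measures on the environments that avoid the support of $\phi$.
Almost every segment in the first coordinate direction avoids $\omega$.
Hence $\bar\gamma\,m_1$, and with it $m_1$, is invariant under shifts of $x^1$ at fixed $\omega$.
The other two directions are treated in the same way, so $m_1=dx\otimes\pi(d\omega)$ for some measure $\pi$.

It remains to identify $\pi$.
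Put $h=\min(1,e^{\beta W})$, and let $g\ge0$ be bounded and local, with regular support.
The product form of $m_1$ gives
\[
\E\sum_ig(x_i,\omega\setminus z_i)\int_{B_R}(he^{-\beta W})(x,\omega\setminus z_i)\,dx
=\E\sum_{x_i\in B_R}h(x_i,\omega\setminus z_i)\int(ge^{-\beta W})(x,\omega\setminus z_i)\,dx .
\]
Divide by $|B_R|$ and let $R\to\infty$.
On the left, removing $z_i$ changes the integrand only in a bounded region.
On the right, it matters only for particles in a fixed ball.
The ergodic theorem therefore yields
\[
\E\Bigl[a_1\sum_ig(x_i,\omega\setminus z_i)\Bigr]=\E\Bigl[a_2\int g(x,\omega)\,e^{-\beta W(x|\omega)}\,dx\Bigr].
\]
Here $a_1>0$ is the spatial mean of $\min(1,e^{-\beta W})$, and $a_2<\infty$ is the density of the particles weighted by $h$.

This identity extends to all measurable $g\ge0$, including products with indicators of invariant events.
Hence almost every ergodic component of the positions satisfies Eq.~\eqref{eq:gnz}, with $\zeta=a_2/a_1$.
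The position marginals of the ergodic components of $\nu$ are ergodic, so they are these components.
Together with the result for the velocities, this proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{Bernard09} E.~P. Bernard, W. Krauth, and D.~B. Wilson, Phys. Rev. E \textbf{80}, 056704 (2009).
\bibitem{Peters12} E.~A.~J.~F. Peters and G. de With, Phys. Rev. E \textbf{85}, 026703 (2012), arXiv:1112.1263.
\bibitem{Bouchard18} A. Bouchard-C\^ot\'e, S.~J. Vollmer, and A. Doucet, J. Am. Stat. Assoc. \textbf{113}, 855 (2018).
\bibitem{Deligiannidis19} G. Deligiannidis, A. Bouchard-C\^ot\'e, and A. Doucet, Ann. Stat. \textbf{47}, 1268 (2019).
\bibitem{Durmus20} A. Durmus, A. Guillin, and P. Monmarch\'e, Ann. Appl. Probab. \textbf{30}, 2069 (2020).
\bibitem{Andrieu21} C. Andrieu, A. Durmus, N. N\"usken, and J. Roussel, Ann. Appl. Probab. \textbf{31}, 2478 (2021).
\bibitem{LuWang22} J. Lu and L. Wang, Ann. Appl. Probab. \textbf{32}, 1333 (2022).
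\bibitem{LuLuo26} J. Lu and Y. Luo, \emph{Entropy hypocoercivity and query complexity for the bouncy particle sampler}, arXiv:2610.25354.
\bibitem{Monemvassitis23} A. Monemvassitis, A. Guillin, and M. Michel, J. Stat. Phys. \textbf{190}, 66 (2023), arXiv:2208.11070.
\bibitem{Peters26} E.~A.~J.~F. Peters, \emph{Event-chain Monte Carlo: The global-balance breakthrough}, arXiv:2602.07199.
\bibitem{Bierkens19} J. Bierkens, G.~O. Roberts, and P.-A. Zitt, Ann. Appl. Probab. \textbf{29}, 2266 (2019).
\bibitem{OVY93} S. Olla, S.~R.~S. Varadhan, and H.-T. Yau, Commun. Math. Phys. \textbf{155}, 523 (1993).
\bibitem{FFL94} J. Fritz, T. Funaki, and J.~L. Lebowitz, Probab. Theory Relat. Fields \textbf{99}, 211 (1994).
\bibitem{LO96} C. Liverani and S. Olla, Probab. Theory Relat. Fields \textbf{106}, 401 (1996).
\bibitem{FLO97} J. Fritz, C. Liverani, and S. Olla, Commun. Math. Phys. \textbf{189}, 481 (1997).
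\bibitem{GPV88} M.~Z. Guo, G.~C. Papanicolaou, and S.~R.~S. Varadhan, Commun. Math. Phys. \textbf{118}, 31 (1988).
\bibitem{NZ79} X.~X. Nguyen and H. Zessin, Math. Nachr. \textbf{88}, 105 (1979).
\bibitem{Ruelle69} D. Ruelle, \emph{Statistical Mechanics: Rigorous Results} (Benjamin, New York, 1969).
\bibitem{GZ93} H.-O. Georgii and H. Zessin, Probab. Theory Relat. Fields \textbf{96}, 177 (1993).
\bibitem{Sussmann73} H.~J. Sussmann, Trans. Am. Math. Soc. \textbf{180}, 171 (1973).
\bibitem{ES94} G. Eyink and H. Spohn, \emph{Space-time invariant states of the ideal gas with finite number, energy, and entropy density}, in \emph{On Three Levels} (Plenum, New York, 1994).
\bibitem{DF87} P. Diaconis and D. Freedman, Ann. Inst. H. Poincar\'e Probab. Stat. \textbf{23}, 397 (1987).
\end{thebibliography}

\end{document}
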